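# Sharp Universality Bounds for Structured Dynamic Covariance Models with Unobserved Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic covariance model of Tsai, Kolar and Koyejo combines fixed orthonormal spatial components with nonnegative, bounded and smooth temporal weights. We ask what the model implies when only $P$ of its coordinates are recorded. We determine, up to constants, the number of components, the amplitude bound and the smoothness radius at which it reproduces every well-conditioned covariance curve of Hölder smoothness $\beta$. The result covers every dimension, smoothness and error tolerance, and one construction attains all three optima. The behavior changes at $\beta=1/2$. Exact reproduction takes order $P^2$ components for $\beta\ge1/2$ and order $P(P/\log P)^{1/(2\beta)}$ for $\beta<1/2$. Weights of dimension-free Sobolev norm exist exactly when one gives up more than half a derivative.

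**Keywords:** Dynamic covariance; Structured factor model; Commuting dilation; Nonnegative decomposition; Latent variables.

## 1 Introduction

Tsai, Kolar and Koyejo (2020) model brain connectivity by covariances $V\operatorname{diag}\{a(t)\}V^T$. The $K$ columns of $V$ are sparse, orthonormal and constant in time. Each weight $a_k$ takes values in $[0,c]$ and has squared kernel norm at most $\gamma$. The factorization expresses the hypothesis that a fixed set of cognitive processes drives the signal.

When every coordinate is observed, this is a strong assumption, because all the covariances must commute. A recording, however, covers only part of the system, and principal submatrices of commuting matrices need not commute. What does the hypothesis then say about the recorded regions? How large must $K$, $c$ and $\gamma$ be before it says nothing beyond smoothness?

We answer with matching upper and lower bounds. For curves smoother than Hölder $1/2$, order $P^2$ components with bounded weights reproduce everything exactly. At Hölder $1/2$, the amplitude must grow like $\log^2P$. For rougher curves, the amplitude grows polynomially and the number of components exceeds $P^2$ by a power of $P$. This excess is the price of nonnegativity, since $P(P+1)/2$ fixed rank-one matrices span all symmetric matrices.

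Our contributions are a construction that is optimal in $K$, $c$ and $\gamma$ simultaneously, and a random curve on which none of the three can be improved.

## 2 Background

### 2.1 Notation

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. A symmetric matrix $Y$ has positive and negative parts $Y^\pm\succeq0$, and $|Y|=Y^++Y^-$.

On $[0,1]$, $H^\alpha$ is the Sobolev space and $C^\beta=B^\beta_{\infty,\infty}$ is the Hölder–Zygmund space, which is the usual Hölder space for noninteger $\beta$. We fix $0\le\alpha<\beta$ and $L>0$. Constants denoted by $C$ or hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $(\alpha,\beta,L)$.

We use a smooth wavelet basis $\psi_{\ell j}$, $\ell\ge\ell_0$, $1\le j\le J_\ell$, scaled so that the functions $2^{\ell/2}\psi_{\ell j}$ are orthonormal. The first level includes the scaling functions, so $J_{\ell_0}=2^{\ell_0+1}$ and $J_\ell=2^\ell$ otherwise. A scalar or matrix function $F$ has coefficients $F_{\ell j}=2^\ell\int F\psi_{\ell j}$. We also fix smooth bumps $\chi_{\ell j}\ge|\psi_{\ell j}|$ at the same scale and location. Appendix D lists the properties that we use.

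### 2.2 Problem Statement

For $P\ge2$, let $\mathcal H_\beta$ be the set of curves $\Sigma$ of symmetric $P\times P$ matrices on $[0,1]$ such that

$$
\Sigma(t)\succeq I,\qquad \|x^T\{\Sigma(\cdot)-2I\}x\|_{C^\beta}\le L\quad\text{for all unit vectors }x.
$$

**Definition 2.1.** A $(K,c,\gamma)$-*extension* of $\Sigma$ with tolerance $\varepsilon$ consists of a matrix $V$ with $K$ orthonormal columns and at least $P$ rows, and continuous functions $a_1,\dots,a_K$, such that

$$
0\le a_k\le c,\qquad \|a_k\|_{H^\alpha}^2\le\gamma,\qquad 
\sup_t\big\|\Sigma(t)-W\operatorname{diag}\{a(t)\}W^T\big\|_2\le\varepsilon .
$$

Here $W=(w_1,\dots,w_K)$ consists of the first $P$ rows of $V$.

The remaining rows are the unobserved regions. The tolerance plays the role of the residual matrices $E_j$ of Tsai et al. For $\alpha>1/2$, $H^\alpha$ is, up to equivalent norms, the space of the Matérn kernel of order $\alpha-1/2$. Restricting the weights to any time grid then gives their kernel constraint. Our lower bounds allow dense $V$, while our construction produces a sparse one.

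We seek the least $K$, $c$ and $\gamma$ for which every $\Sigma\in\mathcal H_\beta$ has an extension.

### 2.3 Related work

Decompositions into fixed rank-one matrices with nonnegative coefficients go back to Motzkin and Wasow (1953) and Nash (1954). Krylov (2008) studies the regularity of the coefficients. The Motzkin–Wasow lemma uses one list of directions for all well-conditioned matrices. Such a list is exponentially long in $P$ (Remark 4.4), whereas our bounds are polynomial.

The closest results concern commuting dilations. All symmetric $P\times P$ contractions dilate to commuting operators of norm of order $P^{1/2}$ (Helton et al., 2019). Any $J$ self-adjoint contractions dilate with norm $J^{1/2}$ (Passer et al., 2018). Both bounds are sharp. Applied scale by scale, they suggest our value of $\gamma$ for $\beta>1/2$, and the exponent $1/2$ is the one in Bernstein's theorem on absolutely convergent Fourier series. These dilations allow signed eigenvalues and do not minimize the size. With nonnegative weights, the cost keeps growing beyond $J=P$, which produces the rough regime below. The size of signed commuting extensions is related to tensor rank (Koiran, 2020). To our knowledge, the optimal parameters for smooth curves have not been determined before.

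Several tools are borrowed. Polytope approximation by random points and Vapnik–Chervonenkis theory appears in Naszódi (2019). Our sparse completion is a Haar-type construction; compare Cheon and Shader (2000). The counting argument combines Maurey's sampling method (Pisier, 1981) with Warren's (1968) bound.

## 3 Methodology

### 3.1 Two-stage construction

The first stage writes the curve as a nonnegative combination of fixed positive semidefinite matrices. Wavelet coefficients are indefinite, so we pair each with a share of the floor $I\preceq\Sigma(t)$. The second stage adds the unobserved regions.

**Algorithm 1** (Construction of an extension)

1. Subtract $I$ and a coarse positive approximation of $\Sigma-I$. Expand the remainder in wavelets.
2. At each level up to a cutoff, split the coefficient matrices into groups. Mix each group by a Hadamard matrix and use the eigenvectors of the mixtures as components.
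3. Above the cutoff, discard the expansion if the tolerance permits. Otherwise represent all remaining coefficients in one common random frame.
4. Rescale the components and complete them to an orthogonal matrix.

### 3.2 Selection of tuning parameters

A group of $m$ coefficients of norm $\omega$ uses $m^{1/2}\omega$ of the floor, and only on its own time support. Large groups reduce the amplitude $c$, so we take them about as large as the floor allows. The cutoff is at $2^\ell\asymp n$, where

$$
n=\min\{\varepsilon^{-1/\beta},\,n_\beta\},\qquad
n_\beta=\begin{cases}P,&\beta\ge1/2,\\ (P/\log P)^{1/(2\beta)},&\beta<1/2,\end{cases}
\tag{3.1}
$$

and $n=n_\beta$ when $\varepsilon=0$.

## 4 Theory

### 4.1 Preliminaries

A curve $F$ has *budget* $(K,c,\rho)$ if it is a finite sum $F(t)=\sum_if_i(t)M_i$, with continuous $f_i\ge0$ and constant $M_i\succeq0$, such that

$$
\sum_i\operatorname{rank}M_i\le K,\qquad \sum_i\|f_i\|_\infty M_i\preceq cI,\qquad \sum_i\|f_i\|_{H^\alpha}M_i\preceq\rho I .
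$$

Budgets add when curves are added.

**Lemma 4.1.** A curve with budget $(K,c,\rho)$ has a $(K+P,2c,4\rho^2)$-extension with tolerance zero. The matrix $V$ can be taken square, with at most $2P\{1+\lceil\log_2(1+K/P)\rceil\}$ nonzero entries in each column.

### 4.2 Assumptions and Main Results

Assume only that $P\ge2$ and $0\le\varepsilon\le1$. With $n$ as in (3.1), define

$$
\Lambda_\alpha=\sum_{\ell:\,1\le2^\ell\le n}2^{\ell(\alpha+1/2-\beta)}\asymp
\begin{cases}1,&\alpha<\beta-1/2,\\ \log(2n),&\alpha=\beta-1/2,\\ n^{\alpha+1/2-\beta},&\alpha>\beta-1/2,\end{cases}
$$

and let $\Lambda_0$ be the same sum with $\alpha=0$.

**Theorem 4.2.**

(i) Every $\Sigma\in\mathcal H_\beta$ has an extension with tolerance $\varepsilon$ and

$$
K\lesssim Pn,\qquad c\lesssim\Lambda_0^2,\qquad \gamma\lesssim\Lambda_\alpha^2 .
$$

The matrix $V$ is square and has $O\{P\log(2n)\}$ nonzero entries per column.

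(ii) There is a $\Sigma\in\mathcal H_\beta$ for which every extension with tolerance $\varepsilon$ satisfies

$$
K\gtrsim Pn,\qquad c\gtrsim\Lambda_0^2,\qquad \gamma\gtrsim\Lambda_\alpha^2 .
$$

Each lower bound holds however large the other two parameters are. For exact reproduction, the optimal orders are as follows.

| Smoothness | Components $K$ | Amplitude $c$ |
|---|---|---|
| $\beta>1/2$ | $P^2$ | $1$ |
| $\beta=1/2$ | $P^2$ | $\log^2P$ |
| $\beta<1/2$ | $P(P/\log P)^{1/(2\beta)}$ | $(P/\log P)^{1/(2\beta)-1}$ |

**Corollary 4.3.** All curves in $\mathcal H_\beta$ have exact extensions with $c$ and $\gamma$ bounded independently of $P$ if and only if $\beta>\alpha+1/2$.

An exact extension forces $\|x^T\Sigma x\|_{H^\alpha}^2\le\gamma$ for unit $x$, because $\sum_k(x^Tw_k)^2\le1$. The model therefore implies smoothness $\alpha$, and follows from any smoothness above $\alpha+1/2$. For the Matérn five-half kernel used by Tsai et al., $\alpha=3$ and the threshold is $\beta=7/2$.

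**Remark 4.4.** The components must depend on the curve. Let $P$ be even, and suppose that $K$ fixed unit vectors generate every $\Sigma$ with half its eigenvalues equal to $1$ and half equal to $3$. For $U=I-2\Sigma^{-1}$ we have $\langle U,\Sigma\rangle=0$, so some listed $v$ has $v^TUv\ge0$. Under a uniform rotation of $\Sigma$, a given $v$ does so with probability at most $E\exp(g^TUg/2)=(3/4)^{P/4}$, where $g\sim N(0,I)$. Hence $K\ge(4/3)^{P/4}$.

### 4.3 Intermediate and Fine Scales

Two lemmas drive the upper bound. The first handles a group of coefficients at one level.

**Lemma 4.5.** Let $S\subset\{1,\dots,J_\ell\}$ have size $m$, a power of two. Let $X_j$, $j\in S$, be symmetric with $\|X_j\|_2\le\omega$, and put $\lambda=m^{1/2}\omega$. Then $\sum_{j\in S}(\lambda\chi_{\ell j}I+\psi_{\ell j}X_j)$ has budget

$$
\big(2mP,\ C\lambda,\ Cm\omega2^{\ell(\alpha-1/2)}\big).
$$

The second gives one frame that serves all small perturbations of $I$.

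**Lemma 4.6.** For $u>0$ there are $O(P^2e^{2u})$ vectors $y_k$, with $\sum_ky_ky_k^T\preceq Ce^uI$, that have the following property. Whenever $X$ is symmetric, $\|X\|_2\le1/2$ and $\|X\|_F^2\le u$, there are $b_k\in[0,1]$ with $I+X=\sum_kb_ky_ky_k^T$.

### 4.4 Lower Bounds

The hard curve has random coefficient matrices. No spatial component can be well aligned with many of them.

**Lemma 4.7.** Let $G_1,\dots,G_M$ be independent symmetric matrices with zero diagonal and independent uniform entries $\pm P^{-1/2}$ above it. There is an absolute constant $C_*$ such that, with probability at least $3/4$, all unit $x$ and all nonempty $S\subset\{1,\dots,M\}$ satisfy

$$
\sum_{i\in S}(x^TG_ix)^2\le C_*\Big\{1+\frac{|S|}{P}\log\frac{eM}{|S|}\Big\}.
$$

Nonnegativity enters through the trace. It bounds the total weight available at each time, which prevents many weak alignments from replacing a few strong ones.

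## 5 Discussion

Recorded second moments cannot refute the hypothesis of fixed processes within $\mathcal H_\beta$ once $K$, $c$ and $\gamma$ reach the levels in Theorem 4.2(i). If any one of them is below its level in part (ii), some curves in the class are excluded.

We have not shown that the sparsity $P\log(2n)$ is optimal. The constants depend on $L$, and hence on the conditioning, so nearly singular curves need a separate analysis. The lower bounds are stated in continuous time, and all results concern population covariances.

## Supplementary material

### A Proofs of the lemmas

**Proof of Lemma 4.1.** Discard the terms with $f_i=0$ and put

$$
\theta_i=\frac{\|f_i\|_\infty}{2c}+\frac{\|f_i\|_{H^\alpha}}{2\rho},
$$

so that $\sum_i\theta_iM_i\preceq I$. Split $\theta_iM_i$ into $\operatorname{rank}M_i$ terms $ww^T$, each with weight $f_i/\theta_i$. These weights are at most $2c$ and have $H^\alpha$ norm at most $2\rho$. Split $I-\sum_i\theta_iM_i$ into $P$ terms with weight zero. After padding with zero columns, we have a $P\times(K+P)$ matrix $W$ with orthonormal rows.

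Arrange its columns in a balanced binary tree of depth $d=\lceil\log_2(1+K/P)\rceil$, with at most $P$ columns per leaf. For a node $B$, let $F_B\subset\mathbb R^B$ be the span of the rows of $W$ restricted to $B$. Then $\dim F_B\le P$.

If $B$ has children $B'$ and $B''$, then $F_B\subset F_{B'}\oplus F_{B''}$, and we append as new rows an orthonormal basis of the complement of $F_B$ in this sum. At a leaf, we append an orthonormal basis of its complement in $\mathbb R^B$. These complements and the row space of $W$ decompose $\mathbb R^{K+P}$ orthogonally, so the resulting $V$ is orthogonal. A column meets at most $P$ original rows, $2P$ rows at each of its $d$ internal nodes, and $P$ rows at its leaf. ∎

**Proof of Lemma 4.5.** Let $(h_{ij})$ be an $m\times m$ Hadamard matrix with columns indexed by $S$. Put

$$
Y_i=\frac1m\sum_{j\in S}h_{ij}X_j,\qquad \varphi_i=\sum_{j\in S}h_{ij}\psi_{\ell j},\qquad \chi_S=\sum_{j\in S}\chi_{\ell j}\ge|\varphi_i| .
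$$

Orthogonality gives $\sum_i\varphi_iY_i=\sum_j\psi_{\ell j}X_j$ and $\sum_iY_i^2=m^{-1}\sum_jX_j^2\preceq\omega^2I$. For unit $x$, the Cauchy–Schwarz inequality gives

$$
\sum_ix^T|Y_i|x\le\sum_i\|Y_ix\|\le m^{1/2}\omega=\lambda .
$$

The curve equals

$$
\sum_i\big\{(\chi_S+\varphi_i)Y_i^++(\chi_S-\varphi_i)Y_i^-\big\}+\chi_S\Big(\lambda I-\sum_i|Y_i|\Big).
$$

The matrices here are positive semidefinite, sum to $\lambda I$, and have total rank at most $(m+1)P$. The weights are nonnegative and obey (D.2). ∎

**Proof of Lemma 4.6.** Fix an admissible $X$ and a symmetric $U$, and let

$$
A=\{g:g^TUg\ge\langle U,I+X\rangle\}.
$$

Under $N(0,I+X)$, the variable $Z=g^TUg-\langle U,I+X\rangle$ has the form $\sum_i\nu_i(\xi_i^2-1)$ with independent standard normal $\xi_i$. Thus $EZ=0$ and $EZ^4\le15(EZ^2)^2$. Hölder's inequality gives $(E|Z|)^2\ge EZ^2/15$, and $(E|Z|/2)^2=(EZ_+)^2\le EZ^2\operatorname{pr}(Z>0)$. Hence $A$ has probability at least $1/60$. This also holds when $Z=0$.

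The likelihood ratio of $N(0,I+X)$ to $N(0,I)$ has second moment $\det(I-X^2)^{-1/2}\le e^u$ under $N(0,I)$. By Cauchy–Schwarz, the standard Gaussian measure of $A$ is at least $p=e^{-u}/3600$.

The sets $\{g:g^TUg\ge t\}$ have VC dimension at most $P(P+1)/2+1\le P^2$. Draw $N=\lceil CP^2/p^2\rceil$ standard Gaussian vectors $g_k$, and note that $E\|N^{-1}\sum_kg_kg_k^T-I\|_F^2=P(P+1)/N$. For large $C$, Lemma D.2 and Markov's inequality give a sample such that $N^{-1}\sum_kg_kg_k^T\preceq2I$ and every set $A$ above contains at least $pN/2$ of the points.

Put $y_k=\{2/(pN)\}^{1/2}g_k$. Then $\sum_ky_ky_k^T\preceq(4/p)I$, and for all $U$ and all admissible $X$,

$$
\sum_k(y_k^TUy_k)_+\ge\langle U,I+X\rangle .
$$

This is trivial if the right side is nonpositive, and otherwise the points in $A$ suffice. The left side is the support function of the compact convex set $\{\sum_kb_ky_ky_k^T:0\le b_k\le1\}$. That set therefore contains $I+X$. ∎

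**Proof of Lemma 4.7.** Fix $S$ with $|S|=q$. The supremum over unit $x$ of $\{\sum_{i\in S}(x^TG_ix)^2\}^{1/2}$ equals the supremum over unit $x$ and unit $y\in\mathbb R^S$ of $|\sum_iy_ix^TG_ix|$. Restrict $x$ to a $1/4$-net of size at most $9^P$, and $y$ to a $1/2$-net of size at most $5^q$. This loses at most a factor $4$.

For fixed $x$ and $y$, Hoeffding's inequality bounds the probability of exceeding $t$ by $2\exp(-Pt^2/4)$. Take $t^2=C\{1+qP^{-1}\log(eM/q)\}$ with a large absolute $C$. A union bound over the nets, over at most $(eM/q)^q$ sets, and over $q\ge1$ gives failure probability at most $1/4$. ∎

### B Proof of Theorem 4.2(i)

Let $C_0=\sup_\ell\|\sum_j\chi_{\ell j}\|_\infty$ and $\zeta=1/(3C_0)$.

*Step 1: the coarse part.* Put $b=\min(\beta,1/2)$. Take a smooth nonnegative partition of unity $(\phi_i)$ with bounded overlap, supports of length at most $\delta$, and $|\phi_i'|\lesssim1/\delta$. Choose $t_i$ in the support of $\phi_i$, and set

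$$
\Sigma^0=\sum_i\phi_i\{\Sigma(t_i)-I\},\qquad R=\Sigma-I-\Sigma^0,\qquad \omega_\ell=\max_j\|R_{\ell j}\|_2 .
$$

We have $\|R(t)\|_2\lesssim\delta^b$. The derivative of $\Sigma^0$ equals $\sum_i\phi_i'(t)\{\Sigma(t_i)-\Sigma(t)\}$ and has norm $O(\delta^{b-1})$. Hence $R$ is $b$-Hölder uniformly in $\delta$.

By (D.1), applied to quadratic forms, $\omega_\ell\lesssim\min(\delta,2^{-\ell})^b$. Fix a constant $\delta$ for which $\sum_\ell\omega_\ell\le\zeta$. Then $\Sigma^0$ has budget $(CP,C,C)$. It is also smooth, so $\omega_\ell\le C_12^{-\ell\beta}$ for a constant $C_1$.

*Step 2: intermediate levels.* Let $\ell_1$ be the least level with $2^{\ell_1}\ge An$, where the constant $A$ is chosen in Step 3. Put

$$
B=\sum_{\ell\le\ell_1}J_\ell^{1/2}\omega_\ell\lesssim\Lambda_0 .
$$

Let $g$ be the least power of two that is at least $\max(1,B^2/\zeta^2)$. For $\ell\le\ell_1$, set $m_\ell=\max(1,J_\ell/g)$ and $\lambda_\ell=m_\ell^{1/2}\omega_\ell$. Then

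$$
\sum_{\ell\le\ell_1}\lambda_\ell\le\sum_\ell\omega_\ell+g^{-1/2}B\le2\zeta .
$$

Split level $\ell$ into $J_\ell/m_\ell$ groups of size $m_\ell$, and apply Lemma 4.5 to each. The curve

$$
\Sigma^1=\sum_{\ell\le\ell_1}\sum_j(\lambda_\ell\chi_{\ell j}I+\psi_{\ell j}R_{\ell j})
$$

has a budget whose three entries are at most constant multiples of

$$
P\sum_{\ell\le\ell_1}J_\ell\lesssim Pn,\qquad
\sum_{\ell\le\ell_1}\frac{J_\ell\omega_\ell}{m_\ell^{1/2}}\le g^{1/2}B\lesssim\Lambda_0^2,\qquad
\sum_{\ell\le\ell_1}2^{\ell(\alpha+1/2)}\omega_\ell\lesssim\Lambda_\alpha .
$$

*Step 3: fine levels.* Suppose first that $n=\varepsilon^{-1/\beta}$. The part of $R$ above level $\ell_1$ has uniform norm at most $C(An)^{-\beta}$, which is at most $\varepsilon$ for large $A$. Discard it, and set $\Sigma^2=0$ and $\lambda_\ell=0$ for $\ell>\ell_1$.

Otherwise $n=n_\beta$. Take $u=1$ if $\beta\ge1/2$. If $\beta<1/2$, take $u=\nu\log P$ with $\nu=\min\{1,(1-2\beta)/(8\beta)\}$. In both cases,

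$$
1\lesssim u\le P,\qquad e^{2u}\lesssim n/P,\qquad n^{-\beta}(P/u)^{1/2}\lesssim1 .
\tag{B.1}
$$

For $\ell>\ell_1$, put $\lambda_\ell=2C_12^{-\ell\beta}(P/u)^{1/2}$. By (B.1), a large constant $A$ ensures $\sum_{\ell>\ell_1}\lambda_\ell\le\zeta$. Define

$$
\Sigma^2=\sum_{\ell>\ell_1}\sum_j(\lambda_\ell\chi_{\ell j}I+\psi_{\ell j}R_{\ell j})
=\sum_{\ell>\ell_1}\sum_j\sum_\pm\lambda_\ell\,\frac{\chi_{\ell j}\pm\psi_{\ell j}}2\Big(I\pm\frac{R_{\ell j}}{\lambda_\ell}\Big).
$$

Since $\|R_{\ell j}/\lambda_\ell\|_2\le(u/P)^{1/2}/2$, Lemma 4.6 applies to every matrix $I\pm R_{\ell j}/\lambda_\ell$, with the same vectors $y_k$. Collecting terms gives $\Sigma^2=\sum_kf_ky_ky_k^T$ with $f_k\ge0$.

By (D.2) and $\alpha<\beta$, the series for $f_k$ converges uniformly and in $H^\alpha$, and

$$
\|f_k\|_\infty\lesssim1,\qquad
\|f_k\|_{H^\alpha}\lesssim\sum_{\ell>\ell_1}\lambda_\ell2^{\ell\alpha}\lesssim n^{\alpha-\beta}(P/u)^{1/2}.
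$$

By (B.1), $e^u(P/u)^{1/2}\lesssim n^{1/2}$. Also $e^u\lesssim\Lambda_0$. This is trivial for $\beta\ge1/2$, and otherwise follows from $(P/u)^{1/2}\asymp n^\beta$. Hence $\Sigma^2$ has budget $(CPn,C\Lambda_0,C\Lambda_\alpha)$.

*Step 4: the remaining floor.* Let $\chi=\sum_{\ell,j}\lambda_\ell\chi_{\ell j}$. Then $0\le\chi\le3C_0\zeta=1$. Using $\lambda_\ell\le J_\ell^{1/2}\omega_\ell$ for $\ell\le\ell_1$, and Step 3 for $\ell>\ell_1$, we obtain

$$
\|\chi\|_{H^\alpha}\lesssim\sum_\ell\lambda_\ell2^{\ell\alpha}\lesssim\Lambda_\alpha .
$$

So $(1-\chi)I$ has budget $(P,1,C\Lambda_\alpha)$. The sum $\Sigma^0+\Sigma^1+\Sigma^2+(1-\chi)I$ equals $\Sigma$, apart from any tail discarded in Step 3. Its budget is $(CPn,C\Lambda_0^2,C\Lambda_\alpha)$, and Lemma 4.1 completes the proof. ∎

### C Proof of Theorem 4.2(ii)

For any extension, write $\widehat\Sigma=\sum_ka_kw_kw_k^T$ and $w_k=(P\mu_k)^{1/2}x_k$ with unit $x_k$. Since $WW^T\preceq I$,

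$$
\sum_k\mu_k\le1,\qquad \sum_k\mu_ka_k(t)=P^{-1}\operatorname{tr}\widehat\Sigma(t).
\tag{C.1}
$$

If $\Sigma=2I$, then $\widehat\Sigma\succeq I$, so $K\ge P$, $c\ge1$ and $\gamma\gtrsim1$. This proves the claim for bounded $n$. We may therefore assume that $n$ exceeds any fixed constant.

*Step 1: the curve.* Draw matrices $G_{\ell j}$ as in Lemma 4.7, for $\ell>\ell_0$ with $2^\ell\le n$. Their number is $M\le2n$, so $\log(eM)\lesssim\log P$. Work on the event of that lemma.

Taking $|S|=1$ shows that $\|G_{\ell j}\|_2\lesssim1$. By (D.1) and (D.2), for a small constant $\tau>0$ the curve

$$
\Sigma=2I+\tau\sum_{\ell,j}2^{-\ell\beta}\psi_{\ell j}G_{\ell j}
$$

belongs to $\mathcal H_\beta$.

There is also a threshold $\theta\lesssim n^{-\beta}$ such that every unit $x$ satisfies

$$
\sum_{\ell,j}(x^TG_{\ell j}x)^2\,\mathbf 1\{|x^TG_{\ell j}x|>\theta\}\le3C_* .
\tag{C.2}
$$

If $\beta\ge1/2$, then $M\le2P$, and we take $\theta=0$ and let $S$ contain all indices. If $\beta<1/2$, we take $\theta^2=2C_*\log(eM)/P$ and let $S$ contain the indices above the threshold. The sum $T$ in (C.2) then satisfies $T\le C_*+|S|\theta^2/2\le C_*+T/2$.

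Now take any extension with tolerance $\varepsilon$. Since $\operatorname{tr}\widehat\Sigma\le3P$ and $a_k\ge0$, (C.1) gives

$$
\sum_k\mu_k|(a_k)_{\ell j}|\le2^\ell\int|\psi_{\ell j}|\sum_k\mu_ka_k\lesssim1 .
\tag{C.3}
$$

Since $\varepsilon\le n^{-\beta}$, we also have

$$
\|\widehat\Sigma_{\ell j}-\tau2^{-\ell\beta}G_{\ell j}\|_F\lesssim P^{1/2}n^{-\beta}.
\tag{C.4}
$$

From now on we use only the levels $\ell>\ell_0$ with $2^\ell\le\kappa n$, where $\kappa\in(0,1)$ is a sufficiently small constant.

*Step 2: amplitude and smoothness.* Let $z_{k\ell j}$ equal $x_k^TG_{\ell j}x_k$ if this exceeds $\theta$ in absolute value, and zero otherwise. Pair $\widehat\Sigma_{\ell j}$ with $G_{\ell j}/P$. Using $\|G_{\ell j}\|_F^2=P-1$, (C.3) and (C.4), we get

$$
\sum_k\mu_k(a_k)_{\ell j}z_{k\ell j}\ge\frac\tau2\,2^{-\ell\beta}-Cn^{-\beta}-C\theta\ge\frac\tau4\,2^{-\ell\beta}.
$$

Multiply by $2^{\ell(\alpha-1/2)}$ and sum over $\ell$ and $j$. The right side becomes at least a constant multiple of $\Lambda_\alpha$. On the left, apply Cauchy–Schwarz for each $k$, together with (C.2) and (D.1). This gives

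$$
\Lambda_\alpha\lesssim\sum_k\mu_k\|a_k\|_{H^\alpha}\le\gamma^{1/2}.
$$

The same computation with $\alpha=0$, followed by (C.1), gives

$$
\Lambda_0^2\lesssim\sum_k\mu_k\int a_k^2\le c\int\sum_k\mu_ka_k\le3c .
$$

*Step 3: the number of components.* Take the level with $J=2^\ell\in(\kappa n/2,\kappa n]$. Its matrices contain $Q=JP(P-1)/2\ge JP^2/4$ independent signs.

Suppose there is an extension with at most $K=\lfloor\eta PJ\rfloor$ components, where $\eta$ is a small constant. Pad its sum with zero terms to length $K$, and put $B_j=J^\beta\widehat\Sigma_{\ell j}/\tau$. For small $\kappa$, (C.4) gives $\|B_j-G_{\ell j}\|_F\le P^{1/2}/8$.

We claim that there are matrices $B_j'$ with $\|B_j'-B_j\|_F\le P^{1/2}/8$ whose $Q$ signs above the diagonal belong to a nonrandom list of at most $e^{Q/8}$ patterns.

If $\beta\ge1/2$, take $B_j'=B_j$. The entries of $B_j=\sum_kb_{kj}x_kx_k^T$ are cubic polynomials in $K(P+J)\le2KP\le8\eta Q$ variables. For small $\eta$, Lemma D.3 bounds the number of patterns by $e^{Q/16}$.

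If $\beta<1/2$, there can be too many coefficients $b_{kj}$ to treat as variables. However, (C.3) gives $\sum_k|b_{kj}|\le r$ with $r=CPJ^\beta$. Consider the random matrix equal to $r\operatorname{sign}(b_{kj})x_kx_k^T$ with probability $|b_{kj}|/r$, and zero with the remaining probability. The average of $m$ independent copies has mean $B_j$ and mean squared Frobenius error at most $r^2/m$. Some realization is therefore a valid $B_j'$ when

$$
m=\lceil64r^2/P\rceil\le C\kappa^{2\beta}P^2/\log P .
$$

There are at most $(2K+1)^{mJ}$ choices of sampled indices and signs. Since $\log(2K+1)\lesssim\log P$, this is at most $e^{Q/16}$ for small $\kappa$. For each choice, the entries of all the $B_j'$ are quadratic polynomials in the $KP$ coordinates of the $x_k$. Lemma D.3 gives at most $e^{Q/16}$ patterns per choice, which proves the claim.

In both cases, $\|B_j'-G_{\ell j}\|_F^2\le P/16$. Each sign disagreement above the diagonal contributes at least $2/P$ to this squared norm. The random signs thus differ from a listed pattern in at most $JP^2/32\le Q/8$ places.

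By Hoeffding's inequality, this happens with probability at most $e^{Q/8}e^{-Q/4}$, which is at most $1/4$ for large $n$. So, with probability at least $1/2$, the event of Lemma 4.7 holds and no extension has $\eta PJ$ or fewer components. Any such realization satisfies all three lower bounds. ∎

### D Known Results

**Lemma D.1** (Cohen et al., 1993; Giné and Nickl, 2016, §4.3). For any integer $N>\beta$, there is a wavelet basis of $L^2[0,1]$, indexed as in Section 2.1, with the following properties. The functions at level $\ell$ have supports of length $O(2^{-\ell})$ with bounded overlap, and their derivatives of order $i\le N$ are $O(2^{\ell i})$. They have mean zero for $\ell>\ell_0$. For $0<b\le\beta$ and $0\le\alpha<\beta$,

$$
|f_{\ell j}|\lesssim\|f\|_\infty,\qquad
\|f\|_{C^b}\asymp\sup_{\ell,j}2^{\ell b}|f_{\ell j}|,\qquad
\|f\|_{H^\alpha}^2\asymp\sum_{\ell,j}2^{\ell(2\alpha-1)}f_{\ell j}^2 .
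\tag{D.1}
$$

Choose the bumps $\chi_{\ell j}$ with the same support, overlap and derivative bounds, up to constants. If $f=\sum_{j\in S}(b_j\psi_{\ell j}+b_j'\chi_{\ell j})$ with $|b_j|,|b_j'|\le1$, then

$$
\|f\|_\infty\lesssim1,\qquad \|f\|_{H^\alpha}\lesssim2^{\ell(\alpha-1/2)}|S|^{1/2}.
\tag{D.2}
$$

The second bound follows by integration for orders $0$ and $N$, and by interpolation between them.

**Lemma D.2** (Vershynin, 2018, Theorem 8.3.23). For a class of sets of VC dimension $d$ and $N$ independent identically distributed points, the expected largest difference between empirical and true probabilities is at most $C(d/N)^{1/2}$, with $C$ absolute.

**Lemma D.3** (Warren, 1968; Pollack and Roy, 1993). If $Q\ge d$, then $Q$ real polynomials of degree at most $q$ in $d$ variables realize at most $(8eqQ/d)^d$ sign patterns in $\{-1,0,1\}^Q$.
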